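# Compositional Learning for Recursive Fork–Join Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional automata learning looks for one decomposition of a system that holds throughout its execution. Many systems have none: they fork threads, join them, call procedures, and give an action to different threads at different times. We show that such structure can be learned in polynomial time, although none of it is observable. Our systems are the deterministic processes that can always terminate and are built from choice, sequential composition, recursion and interleaving over disjoint alphabets. The learner asks whether words can be executed, and receives arbitrary distinguishing runs as counter-examples. Its hypotheses are systems of the same kind. The final one has the fewest possible variables and shows the finest parallel decomposition in every state. For systems without interleaving, we obtain a polynomial-time learner for simple deterministic grammars whose hypotheses are themselves simple deterministic grammars.

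## 1 Introduction

The cost of Angluin's algorithm L* [1] grows with the number of states of the System Under Learning (SUL), and concurrency makes that number exponential. Labbaf, Groote, Hojjat and Mousavi [11] address this problem with CL*, which discovers a partition of the alphabet and learns an interleaving component for each block. They point to the prime decomposition theorem of Milner and Moller [12] as a guide to richer forms of composition.

A fixed partition is fragile. Suppose that an action $g$ starts $j$ independent tasks $a_1,\dots,a_j$. Every task depends on $g$, so the only independent partition is the trivial one, and its single component has more than $2^j$ states. In this paper the decomposition may depend on the state, may be nested, and may end in a join.

**Example.** Consider the following system, with initial variable $S$. The term $1$ denotes termination.

$$S\xrightarrow{s}(U\parallel V)\cdot S\qquad S\xrightarrow{t}(U'\parallel V')\cdot S\qquad S\xrightarrow{q}1$$
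$$U\xrightarrow{a}U\cdot U\qquad U\xrightarrow{b}1\qquad V\xrightarrow{c}V\qquad V\xrightarrow{d}1$$
$$U'\xrightarrow{a}U'\qquad U'\xrightarrow{c}1\qquad V'\xrightarrow{b}V'\qquad V'\xrightarrow{d}1$$

After $s$ the threads own $\{a,b\}$ and $\{c,d\}$. After $t$ they own $\{a,c\}$ and $\{b,d\}$. The recursion in $U$ makes the state space infinite. The learner sees only words such as $sacbdbq$, with no marks for threads, calls, returns or joins.

We ask two research questions.

**RQ1** Can such systems be learned in time polynomial in their number of variables?

**RQ2** Does the learned model reveal their parallel structure?

We answer both positively (Theorems 1 and 2). Like CL*, our learner assumes that a process decomposes until it has evidence to the contrary. The difficulty is that guesses are now nested. The process $\{ab,ba,c\}$ resembles $a\parallel b$, and $\{ab,c\}$ resembles $a\cdot b$. A wrong guess creates spurious components, which receive guesses of their own, and restarting at every level can take exponential time. We avoid this in two ways. Evidence against a guess is transferred between all states that begin with the same process. Moreover, one suitably shortened run already locates a true join. Together, these facts allow a polynomial bound on corrections in terms of the number of primes of the SUL.

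Section 2 discusses earlier work, and Section 3 defines the systems and the queries. Section 4 gives the algorithm and its analysis. Section 5 describes the learned models and the limits of the result. Section 6 concludes.

## 2 Related Work

Neele and Sammartino [14] learn synchronising components with known alphabets. Henry, Mousavi, Neele and Sammartino [7] also infer the alphabets. Fujinami et al. [5] assume direct access to the components. These approaches allow communication that our systems do not have. However, like CL*, they concern a fixed finite family of finite-state components. We take from CL* the idea of merging blocks of letters when a dependency is observed.

The closest polynomial-time result for concurrent systems is that of Muscholl and Walukiewicz [13] on sound deterministic negotiations. Negotiations can fork and join in patterns that are not well nested, but they are finite-state, and the learner is told which processes take part in each action. Van Heerdt, Kappé, Rot and Silva [6] learn languages of pomsets, so parallel structure is explicit in their queries. Frohme and Steffen [4] learn recursive sequential systems with observable calls and returns. Our learner receives none of this information.

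Without interleaving, our systems are the simple deterministic grammars of Korenjak and Hopcroft [10]. Ishizaka [9] learns their languages in polynomial time, using general context-free grammars as hypotheses. Tajima et al. [15] use a representative sample. We borrow two ideas from Ishizaka's algorithm: querying a procedure through a fixed context, and tracing a negative counter-example back to a faulty rule.

Unique factorisation of prefix-free languages under concatenation is classical [3]. Primes of simple grammars are studied in [2], and mixed sequential and parallel decomposition in [8]. Section 3.2 contains elementary facts of this kind, which we prove for completeness.

## 3 Preliminaries

We fix an alphabet $\Sigma$ with $k$ letters. For a language $K$, we write $\mathrm{Pref}(K)$ for its prefixes, $\mathrm{alph}(K)$ for the letters occurring in it, and $w^{-1}K$ for $\{y\mid wy\in K\}$. Symmetric difference is written $\triangle$. For $B\subseteq\Sigma$, the projections on $B$ and on $\Sigma\setminus B$ are $\pi_B$ and $\pi_{-B}$. A *factor* of a word is a contiguous subword.

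### 3.1 Fork–Join Systems

**Definition 1.** *(Process)* A process is a non-empty language in which no word is a proper prefix of another. Its words are *runs* and their prefixes are *traces*. Its *residuals* are the languages $w^{-1}K$ for traces $w$. We write $1$ for $\{\epsilon\}$.

Residuals and concatenations of processes are processes. If $w$ is a trace of $X$, then $w^{-1}(XY)=(w^{-1}X)Y$. The set of interleavings of runs of $X$ and $Y$ is $X\parallel Y$. When the alphabets are disjoint, it is a process, and its traces and residuals are obtained componentwise.

**Definition 2.** *(Fork–join system)* Terms are given by $t::=1\mid X\mid t\cdot t\mid t\parallel t$, where $X$ ranges over a finite set of variables. A fork–join system consists of an initial term and rules $X\xrightarrow{a}t$, at most one for each $X$ and $a$. Terms denote languages through the least solution of the equations $X=\bigcup_{X\xrightarrow{a}t}a\cdot t$. We require that every variable denotes a non-empty language, and that the operands of every $\parallel$ denote languages with disjoint alphabets.

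Induction on the length of words and then on terms shows that these terms denote processes. The residuals of the system are again denoted by terms that satisfy the disjointness condition. Outputs can be modelled by taking input/output pairs as letters.

### 3.2 (De)Composing Processes

**Lemma 1.** *Let $X,Y,\alpha,\beta$ be processes and $s\in X\alpha\mathbin\triangle Y\alpha$. Let $v\in\beta$ have no proper suffix in $\beta$. Then $s'v\in X\beta\mathbin\triangle Y\beta$ for some prefix $s'$ of $s$. In particular, $X\beta=Y\beta$ implies $X=Y$.*

*Proof.* Let $s'$ be the shortest prefix of $s$ in $X\cup Y$. It is not in both, since then $s$ would lie in both or neither of $X\alpha$ and $Y\alpha$. Say $s'\in X\setminus Y$. Then $s'v\in X\beta$. If $s'v\in Y\beta$, the choice of $v$ forces a prefix of $s'$ to lie in $Y$, which is impossible. For the last claim, take $\alpha=1$. ■

**Definition 3.** *(Forks and primes)* A process other than $1$ is *indecomposable* if it is not $XY$ for processes $X,Y\ne1$. It is a *fork* if it is $X\parallel Y$ for processes $X,Y\neq1$ with disjoint alphabets. It is *prime* if it is indecomposable and not a fork.

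**Lemma 2.** *Every process $R\ne1$ is $P\alpha$ for a unique indecomposable process $P$, called its head $\mathrm{hd}(R)$. Every fork is indecomposable.*

*Proof.* The length of a shortest run is additive under concatenation, which gives existence. Suppose $P\alpha=P'\alpha'$. A run has prefixes in both $P$ and $P'$, so by symmetry some $x\in P$ is a trace of $P'$. Then $\alpha=(x^{-1}P')\alpha'$, and Lemma 1 gives $P'=P(x^{-1}P')$. Hence $P'=P$.

Suppose that a fork $Y\parallel Z$ equals $X\alpha$ with $X,\alpha\ne1$. Take shortest runs $y\in Y$ and $z\in Z$. Both $yz$ and $zy$ are shortest runs of $X\alpha$, so their prefixes in $X$ have the same length, strictly between $0$ and $|yz|$. The first prefix contains more letters of $y$ than the second. The projections of the two residuals on $\mathrm{alph}(Y)$ therefore have shortest words of different lengths. But both residuals are $\alpha$. ■

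Let $\mathcal P(L)$ be the set of primes that are heads of residuals of $L$.

**Lemma 3.** *In any fork–join system for $L$, each member of $\mathcal P(L)$ is the head of a variable.*

*Proof.* Take a term for a residual with a prime head, and delete its occurrences of $1$. Its first sequential factor has the same head. This factor is not a parallel composition, since a fork is its own head. So it is a variable. ■

### 3.3 Model Learning

The SUL is an unknown fork–join system with $n$ variables and set of runs $L$. The learner knows only $\Sigma$.

A *membership query* asks whether a word is a trace of $L$. A word is a run exactly when it is a trace that no letter extends, so membership in $L$ costs $k+1$ queries.

An *equivalence query* submits a fork–join system or, once at the start, the empty language. The teacher either accepts or returns an arbitrary word that is a run of exactly one of the hypothesis and the SUL. Let $m\geq1$ bound the lengths of the counter-examples received.

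Membership in every language handled below reduces directly to polynomially many membership queries.

## 4 Compositional Active Learning

We first develop the tests for sequential and parallel guesses, and then combine them.

### 4.1 Finding Sequential Structure

**Definition 4.** *(Violation)* For processes $X$ and $R$, a violation of $(X,R)$ is either a run of $R$ with no prefix in $X$, or words $y,y'\in X$ and $t$ with $yt\in R$ and $y't\notin R$.

If $R=X\alpha$, there is no violation. We use two simple conversions.

- For any $x\in X$, a violation gives a word of $R\mathbin\triangle X(x^{-1}R)$: the run itself, or one of $yt$ and $y't$. Conversely, such a word is a run with no prefix in $X$, or is $yt$ with $y\in X$ and exactly one of $yt,xt$ in $R$. So it gives a violation.
- If $w$ is a trace of $X$ and of $R$, prefixing $w$ *lifts* a violation of $(w^{-1}X,w^{-1}R)$ to one of $(X,R)$.

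**Lemma 4.** *(Transfer) Let $x\in X$ be a trace of $\mathrm{hd}(R)$ or of $\mathrm{hd}(R')$, and let $z'\in R'$. Given a violation of $(X,R)$, one can in polynomial time either find a violation of $(X,R')$ or correctly conclude that $\mathrm{hd}(R)\ne\mathrm{hd}(R')$.*

*Proof.* Obtain $s\in R\mathbin\triangle X(x^{-1}R)$. For each prefix $s'$ of $s$ and suffix $v$ of $z'$, test whether $s'v\in R'\mathbin\triangle X(x^{-1}R')$. A successful test gives a violation.

Suppose both heads are $P$, with $R=P\alpha$ and $R'=P\beta$. Then $Y=X(x^{-1}P)$ is a process, $X(x^{-1}R)=Y\alpha$ and $X(x^{-1}R')=Y\beta$. By Lemma 1, a test succeeds for the shortest suffix $v$ of $z'$ in $\beta$. ■

**Definition 5.** *(Refutation)* A word $t$ *separates* $y$ and $y'$ in $R$ if exactly one of $yt,y't$ is in $R$. A refutation of $y$ in $R$ is a run $s\in R$ together with, for each prefix of $s$, a word separating that prefix from $y$.

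A refutation of $y$ gives a violation of $(X,R)$ for *every* process $X$ containing $y$. Indeed, either $s$ has no prefix in $X$, or that prefix is separated from $y$. In particular, a run of $\mathrm{hd}(R)$ has no refutation.

**Definition 6.** *(Taut run)* A run $z\in R$ is taut if no shorter run of $R$ consists of a prefix of $z$ followed by at most four factors of $z$.

In polynomial time we can confirm tautness or find a shorter run. If $wz$ is taut in $R$, then $z$ is taut in $w^{-1}R$.

**Definition 7.** *(Site)* A site $o$ consists of words $u,x,v$ such that $x\ne\epsilon$ and $xv$ is a taut run of $R_o=u^{-1}L$, together with refutations in $R_o$ of all non-empty proper prefixes of $x$. Its language is
$$K_o=\{y\mid yv\in R_o,\text{ and }y'v\notin R_o\text{ for every proper prefix }y'\text{ of }y\}.$$

A site represents the guess $\mathrm{hd}(R_o)=K_o$. We write $u_o,x_o,v_o$ when the site must be named.

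**Lemma 5.** *Let $o=(u,x,v)$ be a site.*

*(a) $K_o$ is a process containing $x$, and $x$ is a trace of $\mathrm{hd}(R_o)$. If $x\in\mathrm{hd}(R_o)$, then $K_o=\mathrm{hd}(R_o)$.*

*(b) A violation of $(K_o,R_o)$ gives a refutation of $x$. In that case $v\ne\epsilon$, and moving the first letter of $v$ to $x$ gives a site. We call this advancing $o$.*

*Proof.* (a) $K_o$ is prefix-free by definition and contains $x$ by tautness. Write $R_o=P\alpha$, with $P$ the head. The prefix of $xv$ in $P$ has no refutation, so it is at least as long as $x$. If it equals $x$, then $v\in\alpha$, and by tautness no proper suffix of $v$ is in $\alpha$. Hence every $y$ with $yv\in R_o$ has a prefix in $P$. Since $Pv\subseteq R_o$, we get $K_o=P$.

(b) If a run has no prefix in $K_o$, then $v$ separates all its prefixes from $x$. Otherwise the violation provides $y\in K_o$ and a word $t$ separating $y$ from $x$. Take the run $yv$. Proper prefixes of $y$ are separated from $x$ by $v$, and $y$ is separated by $t$. If $v=v_1v_2$ with $v_1\ne\epsilon$, then $v_2$ separates $yv_1$ from $x$, by tautness. Finally, $v=\epsilon$ would give $K_o=R_o$, which has no violation. ■

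For a non-empty taut run $z$ of $R=u^{-1}L$, the function *FirstSite* examines the non-empty prefixes of $z$ in increasing order. For each, it searches for a refutation whose run $s$ is obtained by moving one letter of $z$, and whose separating words are suffixes of $s$ or $z$. It returns the site $(u,x,v)$, where $z=xv$ and $x$ is the first prefix for which the search fails.

The next lemma says that this function locates true joins exactly, without knowing the alphabets.

**Lemma 6.** *If $\mathrm{hd}(R)$ is a fork, the site returned by FirstSite has $x\in\mathrm{hd}(R)$.*

*Proof.* Let $R=(Y\parallel Z)\alpha$ with $Y,Z\neq1$. Consider any factorisation $z=yfw$ with $yf\in Y\parallel Z$ and $y,f\neq\epsilon$. We show that the search refutes $y$. By symmetry, assume that the first letter $b$ of $f$ belongs to $Z$.

If $y$ contains a letter of $Y$, write $y=y_1ay_2$, where $a$ is the last such letter. Obtain $s$ by moving $a$ to just after $b$. Otherwise, obtain $s$ by moving the first letter of $f$ that belongs to $Y$ to the front of $z$. Neither move changes the projections of $yf$, so $s\in R$.

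Let $s_0$ be the prefix of $s$ of length $|y|$. It consists of two factors of $z$, and so does the rest of $s$. By tautness, each prefix of $s$ shorter than $s_0$ is separated from $y$ by $fw$. Also by tautness, each longer prefix is separated from $y$ by the corresponding suffix of $s$.

It remains to show $s_0fw\notin R$. Suppose otherwise. No proper suffix of $w$ is in $\alpha$, so some prefix $g$ of $s_0f$ is in $Y\parallel Z$. If $g$ is proper, then $gw$ contradicts tautness. Thus $s_0f\in Y\parallel Z$.

In the first case above, the $Y$-projection of $s_0f$ is that of $yf$ with the displayed $a$ deleted. In the second, its $Z$-projection is that of $yf$ with the last letter of $y$ deleted. Deleting this one letter from $z$ therefore leaves a run of $R$, which again contradicts tautness. ■

### 4.2 Finding Parallel Structure

Let $T$ be a non-empty prefix-closed language. Execute a word $e$ in $T$, skipping each letter that would leave $T$. Let $\mathrm{en}_T(e,b)$ state whether the letter $b$ can be executed next.

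**Definition 8.** *(Link)* A link of $T$ *joining* $a$ and $b$ is a tuple $(e,a,e',b)$ with $\mathrm{en}_T(eae',b)\ne\mathrm{en}_T(ee',b)$.

Suppose $T=\mathrm{Pref}(Q_1\parallel\dots\parallel Q_r)$, with disjoint alphabets. For $b\in\mathrm{alph}(Q_i)$ we have $\mathrm{en}_T(e,b)=\mathrm{en}_{\mathrm{Pref}(Q_i)}(e,b)$ for all $e$. Hence the links of $T$ are exactly the links of the languages $\mathrm{Pref}(Q_i)$, and each joins two letters of the same $Q_i$.

For a site $o=(u,x,v)$, let $T_o$ consist of the traces of $R_o$ with no proper prefix in $K_o$. The learner equips $o$ with a partition of $\Sigma$ generated by known links of $T_o$. A block is *live* if it meets $x$. For each block $B$, put
$$A_B=\{y\in B^*\cap T_o\mid yb\notin T_o\text{ for all }b\in B\}.$$
This set is prefix-free. For live $B$, also put $K_{o,B}=\pi_{-B}(x)^{-1}K_o$.

**Definition 9.** *(Check)* A word $e$ passes the check at $o$ if both conditions below hold.

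1. $\mathrm{en}_{T_o}(e',b)=\mathrm{en}_{T_o}(\pi_B(e'),b)$ for all prefixes $e'$ of $e$, blocks $B$ and letters $b\in B$.
2. If $e$ is a maximal word of $T_o$, then $e\in K_o$.

**Lemma 7.** *A failed check gives a link joining two different blocks, or a violation of $(K_o,R_o)$. Moreover:*

*(a) If $e$ passes, then $e\in K_o$ if and only if $\pi_B(e)\in A_B$ for all $B$.*

*(b) If $x$ passes, then $\epsilon\notin A_B$ for live $B$, and $A_B=\{\epsilon\}$ for all other $B$.*

*(c) If $B$ is live and both $x$ and $\pi_{-B}(x)y$ pass, then $y\in K_{o,B}$ if and only if $y\in A_B$.*

*Proof.* If condition 1 fails, delete the letters outside $B$ from $e'$ one at a time. Some deletion changes the value and gives a link. If condition 2 fails, then $e$ has no prefix in $K_o$ and no extension in $\mathrm{Pref}(R_o)$. So it is a run of $R_o$ and a violation.

A word is in $T_o$ exactly when each of its letters is enabled in turn. Under condition 1, therefore, $e$ is maximal in $T_o$ exactly when every $\pi_B(e)$ is in $A_B$. All words of $K_o$ are maximal in $T_o$, so condition 2 gives (a).

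Applying (a) to $x$ gives $\pi_B(x)\in A_B$ for all $B$, and (b) follows from prefix-freeness. For (c), apply (a) to $\pi_{-B}(x)y$. For $C\neq B$, the word $\pi_C(x)\pi_C(y)$ is in $A_C$ exactly when $\pi_C(y)=\epsilon$. ■

The *probes* of $o$ are $x$ and all words $rt$ of the following form, for live blocks $B$ and $C$. The word $r$ is a prefix of $\pi_B(x)\pi_{-B}(x)$ or of $\pi_{-B}(x)\pi_B(x)$, and $t$ is a suffix of $\pi_C(x)$. Once the probes pass, only prime components can be split wrongly.

**Lemma 8.** *Let $K_o=\mathrm{hd}(R_o)=Q_1\parallel\dots\parallel Q_j$, where no $Q_i$ is $1$ or a fork. Suppose that all probes pass, and that $\pi_C(x)v$ is taut in $\pi_{-C}(x)^{-1}R_o$ for every live $C$. Then every $Q_i$ whose alphabet contains two live blocks is prime.*

*Proof.* Here $T_o=\mathrm{Pref}(K_o)$, so each live block lies within the alphabet of one component. Suppose that a component $Q=FW$, with $F,W\ne1$, contains a live block $B$ and another live block.

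By Lemma 7(a), both $\pi_B(x)\pi_{-B}(x)$ and $\pi_{-B}(x)\pi_B(x)$ are in $K_o$. Their projections on $Q$ are $yy'$ and $y'y$, where $y=\pi_B(x)$ and $y'\ne\epsilon$. Choose prefixes $r_1,r_2$ of the two words whose projections $f_1,f_2$ on $Q$ are in $F$. Then $f_1$ and $f_2$ are non-empty proper prefixes of $yy'$ and $y'y$.

They do not contain the same multiset of letters. Otherwise $f_2$ would contain a letter of $B$, hence all of $y'$, and then $f_1$ would be all of $yy'$. So for some live $C\subseteq\mathrm{alph}(Q)$ we can write
$$\pi_C(x)=ght,\qquad h\ne\epsilon,\qquad\{\pi_C(r_1),\pi_C(r_2)\}=\{g,gh\}.$$

After either $r_i$, the residual of $Q$ is $W$. Hence $\mathrm{en}(r_1t',b)=\mathrm{en}(r_2t',b)$ for all prefixes $t'$ of $t$ and all $b\in C$. The probes $r_1t$ and $r_2t$ pass, so $\mathrm{en}(gt',b)=\mathrm{en}(ght',b)$. Since $ght\in A_C$, it follows that $gt\in A_C$.

The word $\pi_{-C}(x)gt$ is also a probe, so $gt\in K_{o,C}$ by Lemma 7(c). Then $gtv$ is a run of $\pi_{-C}(x)^{-1}R_o$, contradicting the tautness of $ghtv$. ■

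### 4.3 The Algorithm

The algorithm works in *phases*. Three things survive from one phase to the next: a list of *kept* sites, a set $D$ of links, and a set $S$ of positive counter-examples. All other sites are *temporary*. Within a phase, a temporary site may be *marked* against a kept site, which records that their heads differ. Temporary sites, marks, partitions and the slots defined next are discarded when a phase ends.

**Definition 10.** *(Slot)* A slot $\sigma$ consists of a site $o$, its *owner*, and a trace $w$ of $K_o$. We put $u_\sigma=u_ow$, $R_\sigma=w^{-1}R_o$ and $K_\sigma=w^{-1}K_o$. There is also a *top* slot, with $u_\sigma=\epsilon$ and $R_\sigma=K_\sigma=L$. The top slot and the slots owned by kept sites are *roots*.

The procedures below can be interrupted by the following *findings*. Each of F1–F3 ends the phase.

| | Finding | Reaction |
|---|---|---|
| F1 | A violation of $(K_o,R_o)$ | Keep $o$ and advance it |
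| F2 | After activation of $o$, a link joining two of its live blocks | Keep $o$ and add the link to $D$ |
| F3 | A temporary site is an atom | Keep it |
| F4 | A temporary site and a kept site, not yet marked, have different heads | Mark the pair |
| F5 | After activation, a link joining two blocks that are not both live | Merge the blocks |
| F6 | A slot that is not a root receives a run that is not taut | Reopen its root |

Two further kinds of violation lead to findings. A violation of $(K_\sigma,R_\sigma)$ lifts to F1 for the owner; the top slot has no violation. A violation of $(K_p,R_o)$, for an unmarked pair with $p$ kept and $o$ temporary, gives F1 for $p$ or F4. This is Lemma 4 with $x=x_p$, which applies by Lemma 5(a).

**Opening a slot $\sigma$ with $z\in R_\sigma$.**

1. If $\sigma$ is a root, shorten $z$ until it is taut. If $\sigma$ is not a root and $z$ is not taut, report F6. The shorter run $z'$ gives a word $u_\sigma z'\in L$ that extends $u_\rho$, where $\rho$ is the root above $\sigma$. Discard everything below $\rho$, and open $\rho$ with the rest of this word.
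2. Find the prefix $y$ of $z$ in $K_\sigma$. If there is none, $z$ is a violation of $(K_\sigma,R_\sigma)$.
3. Apply FirstSite at $u_\sigma$, then after the word $x$ that it returns, and so on, until these words cover $y$. This creates the temporary sites of $\sigma$. If $y$ ends strictly inside the last word, that site holds a refutation of the relevant prefix. It gives a violation, which lifts to $(K_\sigma,R_\sigma)$.

Thus the words $x_o$ of the sites of an open slot concatenate to a run of $K_\sigma$.

**Activating a site $o$.** Start with the partition generated by those members of $D$ that are links of $T_o$. Check the probes. Whenever a link is found, merge its blocks and recompute the probes. A violation is reported as F1.

When all probes pass, $o$ is an *atom* if it has one live block, and a *split* otherwise. A split owns, for each live $B$, the slot $\sigma_{o,B}$ with trace $\pi_{-B}(x_o)$ and language $K_{o,B}$. By Lemma 7, $\pi_B(x_o)\in K_{o,B}$. Activation ends by opening each such slot with $\pi_B(x_o)v_o$. A later merge of type F5 leaves these slots unchanged. Each site is activated at most once per phase.

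**The chain of an open slot.** Walk through its sites from left to right. At site $o$ there are two cases.

- If $o$ is marked against all kept sites, activate it, append it to the chain, and move to the next site.
- Otherwise, let $p$ be the oldest kept site against which $o$ is not marked. Find the prefix of $x_ov_o$ in $K_p$. If it ends where a site of the slot ends, append $p$ and continue from there. If it ends elsewhere or does not exist, the walk is *stuck*.

The second case guesses that $o$ and $p$ have the same head. A stuck walk gives a finding, by Lemma 9 below.

**Parsing.** For a slot or site $\gamma$ and $y\in K_\gamma$, the procedure Parse$(\gamma,y)$ builds a derivation of $y$. Kept sites are activated when first visited.

- *Slot.* Compute its chain $p_1,\dots,p_r$ and use the equation $\gamma=p_1\cdots p_r$. If $y\notin K_{p_1}\cdots K_{p_r}$, apply Lemma 9. Otherwise parse the $r$ pieces of $y$.
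- *Split.* Check $x_\gamma$, $y$, and $\pi_{-B}(x_\gamma)\pi_B(y)$ for each live $B$. If all pass, Lemma 7 shows that $y$ interleaves the non-empty words $\pi_B(y)\in K_{\gamma,B}$. Use the equation $\gamma=\;\parallel_B\sigma_{\gamma,B}$ and parse these words.
- *Atom.* Write $y=ay'$. Use the rule $\gamma\xrightarrow{a}\sigma_{\gamma,a}$, where $\sigma_{\gamma,a}$ is the slot with trace $a$. Open it with $y'v_\gamma$ if it is not yet open, and parse $y'$.

Sites receive non-empty words and pass on strictly shorter ones, so the derivation has size $O(|y|+1)$.

**Algorithm 1: Learning a fork–join system**

```
1  no site is kept;  D ← ∅;  S ← {a counter-example to the empty language}
2  loop    // one round; a finding is handled and ends the round
3      open the top slot with a word of S, unless it is open
4      for w in S: Parse(top, w)
5      H ← the equations and rules used in line 4
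6      if some σ(o,B) derives in H a word y outside B*:
7          Blame(σ(o,B), y)
8      else
9          eq ← Equivalence-Query(H)
10         if eq = yes: return H
11         if eq ∈ L: add eq to S, else: Blame(top, eq)
```

The procedure *Blame* is given in Lemma 10.

### 4.4 Processing Counter-examples

**Lemma 9.** *A stuck walk gives a finding. If $\sigma$ has chain $p_1,\dots,p_r$, then every word of $K_\sigma\mathbin\triangle K_{p_1}\cdots K_{p_r}$ gives a finding.*

*Proof.* Suppose the walk is stuck at $o$ with kept site $p$. If $x_ov_o$ has no prefix in $K_p$, it is a violation of $(K_p,R_o)$. Otherwise write $x_ov_o=yz$ with $y\in K_p$. If $y$ ends strictly inside a site of the slot, the refutation stored there gives a violation, which lifts to $(K_p,R_o)$.

In the remaining case, $y$ extends beyond the last site. Let $X$ be the residual of $K_\sigma$ at $o$. It contains a non-empty proper prefix $y_1$ of $y$, and any violation of $(X,R_o)$ lifts to $(K_\sigma,R_\sigma)$. Consider the word $x_pz$.

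- If it is not in $R_o$, then $y,x_p,z$ violate $(K_p,R_o)$.
- If it is in $R_o$ but has no prefix in $X$, it violates $(X,R_o)$.
- Otherwise write $x_pz=x'z'$ with $x'\in X$. If $|x'|\ge|x_p|$, then $z'$ is a suffix of $z$, so $y_1z'\notin R_o$ by tautness. Thus $x',y_1,z'$ violate $(X,R_o)$.
- If $|x'|<|x_p|$, then $p$ stores a refutation of the non-empty word $x'$. This gives a violation of $(X,R_p)$. Since $x'$ is a trace of $\mathrm{hd}(R_p)$, Lemma 4 gives a violation of $(X,R_o)$ or F4.

For the second claim, put $J_i=K_{p_i}$. Let $R_0=R_\sigma,R_1,\dots,R_r$ be the residuals at the successive positions of the walk. Lemma 1, with $\alpha=1$ and $\beta=R_r$, gives a word $s\in K_\sigma R_r\mathbin\triangle J_1\cdots J_rR_r$. The required $v$ is the unused suffix of the slot's taut run.

If $s\in R_0\mathbin\triangle K_\sigma R_r$, we have a violation of $(K_\sigma,R_\sigma)$. Otherwise, for some $i$,
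$$s\in J_1\cdots J_{i-1}R_{i-1}\mathbin\triangle J_1\cdots J_{i-1}J_iR_i.$$
Removing the unique prefix in $J_1\cdots J_{i-1}$ gives a violation of $(J_i,R_{i-1})$. This is F1 if $p_i$ is temporary, and leads to F1 or F4 if $p_i$ is kept. ■

**Lemma 10.** *In line 9, $H$ describes a fork–join system whose variables are atoms and whose runs include $S$. In lines 7 and 11, Blame can compute a finding in polynomial time.*

*Proof.* Give each slot and site of $H$ the least length of a word parsed from it. This number does not increase from a slot to the sites of its chain, and it strictly decreases from a split to its slots. Hence substituting the equations for slots and splits terminates.

Each resulting term has at most $m$ occurrences of atoms, since it derives a word of length at most $m$. Every atom derives a word and has at most one rule per letter. When the test in line 6 is negative, parallel operands have disjoint alphabets. This proves the first claim.

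Line 6 is a reachability test for a rule whose letter is outside $B$. A shortest path to such a rule, completed by derivations from line 4, gives $y$ and a derivation of polynomial size. In line 11, a derivation is obtained by executing the deterministic system $H$ on the counter-example.

Blame looks for a lowest node of the derivation at which some $\gamma$ derives a word $w\notin K_\gamma$.

- $\gamma$ cannot be an atom, because $aK_{\sigma_{\gamma,a}}\subseteq K_\gamma$ by definition.
- If $\gamma$ is a slot, Lemma 9 applies.
- If $\gamma$ is a split, then $w$ interleaves words $w_B\in K_{\gamma,B}$. Check $x_\gamma$, $w$ and all $\pi_{-B}(x_\gamma)w_B$. If all passed, Lemma 7 would give $w_B\in A_B$ and then $w\in K_\gamma$. So a check fails.

In line 11 such a node exists. If none exists in line 7, then $y\in K_{o,B}\setminus B^*$. By Lemma 7(c), the check fails on $x_o$ or on $\pi_{-B}(x_o)y$. ■

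### 4.5 Termination Analysis

The residuals of $L$ may have infinitely many different forks as heads. The next lemma nevertheless bounds the number of kept sites.

**Lemma 11.** *Kept sites have pairwise different heads, and atoms have prime heads. At most $nk$ sites are ever kept.*

*Proof.* Findings F1–F3 concern a temporary site only after its activation has begun. At that point it is marked against all kept sites. Marks are correct by Lemma 4, and advancing does not change $R_o$. So the heads of kept sites differ. By Lemma 3, at most $n$ of them are prime.

Now let $\mathrm{hd}(R_o)$ be a fork. By Lemmas 5 and 6, it equals $K_o$ when $o$ is created. Hence F1 never applies to $o$. Write $K_o=Q_1\parallel\dots\parallel Q_j$, where $j\ge2$ and no $Q_i$ is $1$ or a fork. Links stay within components, and $x_o$ meets every component. So $o$ is never an atom, and it can become kept only through F2.

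At that moment, the new link joins two live blocks within one component $Q$. Since $o$ was temporary and its activation finished without F6, the hypotheses of Lemma 8 held at the end of that activation. Merges of type F5 do not change the number of live blocks in $Q$. Therefore $Q$ is prime. Running all the other components to completion gives a residual of $L$ with head $Q$, so $Q\in\mathcal P(L)$.

Consider the partition of $\Sigma$ generated by the members of $D$ that are links of $\mathrm{Pref}(Q)$. All these links were used when $o$ was activated. The new link is a link of $\mathrm{Pref}(Q)$ and joins different blocks of $o$. Adding it to $D$ therefore strictly coarsens this partition. This happens at most $k-1$ times for each $Q\in\mathcal P(L)$. In total, at most $n+n(k-1)$ sites are kept. ■

**Theorem 1.** *Algorithm 1 is deterministic and returns a fork–join system for $L$. Its running time, its number of queries and their total length are polynomial in $n$, $k$ and $m$.*

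*Proof.* The algorithm returns only an accepted hypothesis, so it suffices to bound its cost. Put $N=nk$ and $\ell=(N+1)m$.

*Lengths of runs.* All sites below a root $\rho$ have words $uxv$ of the same length as the current run $u_\rho z$ of that root. This run is at most $m$ longer than the word $uxv$ of the root's owner, and has length at most $m$ for the top slot. By induction, the $i$th kept site has $|uxv|\le im$. So all these lengths are at most $\ell$.

*Phases.* F3 occurs at most $N$ times and F1 at most $N\ell$ times. Fix a kept site and a value of its word $x$. Each F2 there strictly coarsens the partition that $D$ generates for $T_o$. So F2 occurs at most $N\ell k$ times.

*Findings in a phase.* There are at most $Nk+1$ roots. Each is opened at most $\ell+1$ times, since reopening shortens its run.

One opening gives rise to at most $2\ell$ temporary sites. Indeed, the sites of a slot divide its word among them, and a temporary split divides its word among at least two slots, each receiving a non-empty part. By induction, a temporary site with $|x|=j$ has at most $2j-1$ sites in its subtree.

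Each site causes at most $N$ findings F4 and $k$ findings F5. Thus a phase has polynomially many findings.

*Rounds.* By Lemma 10, a non-final round without a finding adds a positive counter-example to $S$. If the next round has no finding either, it repeats the earlier derivations and derives the new word. It must then use a new rule, because slots and splits have only one equation each. There are at most $Nk$ rules. So the number of rounds is polynomial.

*Cost of a round.* Each procedure takes time polynomial in the number and lengths of the words it handles. Links come from checked words, which have polynomial length. It remains to bound the stored refutations.

Measure a violation by its run or its words $yt,y't$, and a refutation by its run and its prefixes followed by their separating words. Each conversion, lifting or transfer increases the maximum length by $O(\ell)$. A new stored refutation arises by a bounded number of these operations, starting from an older refutation or a word of polynomial length. The maximum length therefore grows only additively in each of polynomially many phases. ■

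## 5 Evaluation

Theorem 1 answers RQ1. Its bound does not depend on the number of states or on the sizes of the terms of the SUL, and its degree does not depend on how deeply forks are nested. We now turn to RQ2.

### 5.1 Structure of the Learned Model

**Theorem 2.** *The returned system has exactly $|\mathcal P(L)|$ variables, the minimum among all fork–join systems for $L$, and each variable has a prime head. Moreover, suppose that the head of one of its states is a fork. After deleting occurrences of $1$, the term for that state begins with a composition $t_1\parallel\dots\parallel t_j$ that denotes this fork and in which no $t_i$ denotes a fork.*

*Proof.* The variables are kept atoms, so Lemma 11 bounds their number by $|\mathcal P(L)|$. Apply Lemma 3 to the returned system. The heads of its variables must be exactly the members of $\mathcal P(L)$. The same lemma gives minimality.

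If the head of a state is a fork, the first sequential factor of its term is therefore not a variable. It is a parallel composition and, by Lemma 2, denotes the head. Flatten it so that each operand is a variable or a proper sequential composition. Operands of the first kind have prime heads, and those of the second kind are decomposable. By Lemma 2, neither kind is a fork. ■

CL* finds a maximal parallel decomposition of the initial state. Theorem 2 gives the corresponding guarantee for every state.

### 5.2 Sequential Systems

**Corollary 1.** *Simple deterministic grammars are learnable in polynomial time from queries "is $w\in L$?" and equivalence queries whose hypotheses are simple deterministic grammars.*

*Proof.* Declare every activated site an atom, without computing a partition. Hypotheses then contain no $\parallel$. Only Section 4.2 needs queries about traces, and it is no longer used. Every head of a residual of the target is the head of one of its variables, so at most $n$ sites are kept. The rest of the proof of Theorem 1 is unchanged. ■

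This removes the general context-free hypotheses used in [9].

### 5.3 Limitations

Every state must be able to terminate, and counter-examples must be complete runs. The perpetual Mealy machines of [11] are thus covered only when each component is given its own stopping action. Threads coordinate through forks and joins alone. Their alphabets are disjoint, so at most $k$ threads are active at once, although their stacks are unbounded. Our polynomial has a high degree, which we have not tried to reduce, and we report no experiments.

## 6 Conclusions

Recursive fork–join systems can be learned exactly, in polynomial time, from flat executions. The learner discovers the procedures, the joins and the changing alphabets of the threads, and returns a model with one variable per prime. Natural next questions are whether the result extends to processes that cannot terminate, and whether counter-examples that are only traces suffice.
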